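\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Mmax}{M_{\max}}

\title{Multiagent Evaluation from Noisy Payoffs:\\ A Short Proof by Flow Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-$\alpha$ sample complexity theorem of Rowland et al.\ (2019), which bounds the number of noisy matches needed to estimate the $\alpha$-Rank distribution of a game. The original proof feeds two estimates on the transition matrix into a perturbation theorem based on spanning-tree expansions. We instead sort the strategy profiles by the ratio of estimated to true ranking weight, and use the fact that a stationary chain crosses each cut equally often in both directions. Beyond the existence of a unique positive invariant distribution, the only result we quote is Hoeffding's inequality. The argument recovers the theorem in full. It also controls relative error, with a sample size that is polynomial in every parameter.
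\end{abstract}

\section{Introduction}

This paper concerns the number of matches that must be played before a ranking of agents can be trusted. The $\alpha$-Rank method \citep{omidshafiei} scores the strategy profiles of a many-player, general-sum game by the invariant distribution of a Markov chain built from the payoffs. When the payoffs are averages of noisy outcomes, one needs to know how far the sampling error can move this distribution.

\citet[Theorem 3.1]{rowland} answered this question for every finite selection pressure $\alpha$. They bound the non-zero transition probabilities from below, bound their additive sensitivity to the payoffs from above, and divide one bound by the other. They then apply a perturbation theorem of \citet{solan}, whose proof compares weighted sums over spanning forests. The resulting sample size grows exponentially in $\alpha$, and faster than exponentially in the number of profiles.

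We simplify the argument in two places. First, we use the fact that the probability of each move is inversely proportional to a sum of exponentials, so that its relative error can be read off term by term. Second, we pass from transition probabilities to ranking weights by one flow-balance inequality, with no formula for the invariant distribution. The perturbation bound in this second step is classical \citep{takahashi,ocinneide}. Our contribution is its direct proof by cuts, and the resulting one-page derivation of a stronger sample complexity theorem.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of \citet{rowland}. Earlier work is discussed in Appendix~\ref{sec:related}.

\textbf{Games.} Each player $k\in[K]$ chooses from a finite set $S^k$, and $S=\prod_k S^k$ is the set of strategy profiles, with $|S|\ge2$. A match at $s\in S$ returns a random payoff vector with mean $(\bM^1(s),\dots,\bM^K(s))$. The empirical payoff $\hat\bM^k(s)$ is player $k$'s average over $N_s$ i.i.d.\ matches at $s$. Payoffs to different players in the same match may be dependent.

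\textbf{$\boldsymbol\alpha$-Rank.} Fix $\alpha>0$ and an integer $m\ge1$. Let $1/\eta=\sum_k(|S^k|-1)$ be the number of unilateral deviations from a profile. If $\sigma$ differs from $s$ in exactly the strategy of player $k$, put $x=\bM^k(\sigma)-\bM^k(s)$. The probability $\bC_{s,\sigma}$ of moving from $s$ to $\sigma$ is defined as $\eta(1-e^{-\alpha x})/(1-e^{-\alpha mx})$ when $x\neq0$, and as $\eta/m$ when $x=0$. By the formula for a geometric sum, both cases read
\begin{equation}\label{eq:C}
  \bC_{s,\sigma}=\frac{\eta}{\sum_{j=0}^{m-1}e^{-j\alpha x}}\,.
\end{equation}
All other off-diagonal entries are zero, and the diagonal makes each row sum to one.

The quantity \eqref{eq:C} lies in $(0,\eta]$, and unilateral deviations connect all profiles. Hence $\bC$ is an irreducible transition matrix, and it has a unique invariant distribution $\pi$, which is positive. The ranking weight of $s$ is $\pi(s)$. We write $\hat\bC$ and $\hat\pi$ for the same objects built from $\hat\bM$. (If $\alpha=0$ is admitted by continuity, then $\hat\bC=\bC$ and there is nothing to estimate.)

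\section{Sample complexity guarantees}\label{sec:guarantees}

We state the bound that our argument gives, followed by the theorem of \citet{rowland} as a corollary. Complete proofs appear in Appendix~\ref{sec:proofs}.

\begin{theorem}[Finite-$\alpha$, relative error]\label{thm:main}
Let all match payoffs lie in $[-\Mmax,\Mmax]$, where $\Mmax>0$, and let $\varepsilon>0$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:N}
  N_s>\frac{32\,\alpha^2(m-1)^2(|S|-1)^2\,\Mmax^2\log(2|S|K/\delta)}{\varepsilon^2}
  \qquad\forall s\in S,
\end{equation}
then, with probability at least $1-\delta$,
\[
  \max_{s\in S}|\hat\pi(s)-\pi(s)|\;\le\;\max_{s\in S}\left|\log\frac{\hat\pi(s)}{\pi(s)}\right|\;\le\;\varepsilon .
\]
\end{theorem}

Relative error suits ranking. On the event in the theorem, any two profiles whose true weights differ by a factor greater than $e^{2\varepsilon}$ are ordered correctly, however small those weights are.

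\begin{corollary}[Finite-$\alpha$; Theorem 3.1 of \citep{rowland}]\label{cor:original}
With payoffs, $\varepsilon$ and $\delta$ as in Theorem~\ref{thm:main}, set
\[
  L=2\alpha e^{2\alpha\Mmax},\qquad
  g=\eta\,\frac{e^{2\alpha\Mmax}-1}{e^{2\alpha m\Mmax}-1},\qquad
  B=\sum_{i=1}^{|S|-1}\binom{|S|}{i}i^{|S|}.
\]
If
\begin{equation}\label{eq:Nold}
  N_s>\frac{648\,\Mmax^2\log(2|S|K/\delta)\,L^2B^2}{\varepsilon^2g^2}\qquad\forall s\in S,
\end{equation}
then $\max_{s\in S}|\hat\pi(s)-\pi(s)|\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

The original statement also assumes $\varepsilon<18\cdot2^{-|S|}B$, which we do not need. The threshold \eqref{eq:Nold} contains the factors $L^2/g^2\ge4\alpha^2e^{4\alpha m\Mmax}$ and $B^2\ge(|S|-1)^{2|S|}$. In \eqref{eq:N} these become $\alpha^2(m-1)^2$ and $(|S|-1)^2$.

The proof has three steps. Hoeffding's inequality makes every payoff error small. By \eqref{eq:C}, the probability of each move then changes by a factor close to one. Finally, the sorted ratios $\hat\pi(s)/\pi(s)$ can have no large gap, since the estimated chain would otherwise send more mass down across that gap than up.

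\section{Conclusions}

The finite-$\alpha$ guarantee for $\alpha$-Rank follows from a geometric sum, flow balance across $|S|-1$ cuts, and Hoeffding's inequality. The proof needs no lower bound on transition probabilities, no estimate for diagonal entries, no smallness condition, and no expansion over trees. We do not claim that the dependence on $|S|$ in \eqref{eq:N} is optimal. The results of \citet{rowland} for infinite $\alpha$ and for Elo ratings do not rely on their finite-$\alpha$ theorem, and we have not revisited them.

\appendix

\section{Related work}\label{sec:related}

\citet{omidshafiei} introduced $\alpha$-Rank, and \citet{rowland} analysed it under noisy payoffs. We keep their outer plan, which is a deterministic stability bound followed by Hoeffding's inequality and a union bound, but use none of their lemmas. Later work selects matches by information gain at infinite $\alpha$ \citep{rashid}, exploits low-rank payoff tables \citep{du}, and proves continuity in the payoffs through Perron--Frobenius theory \citep{pieroth}. We know of no earlier statement of the polynomial bound \eqref{eq:N}.

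Relative perturbation bounds like Lemma~\ref{lem:cut} go back to \citet{takahashi} and \citet{ocinneide}; see the accounts in \citep{thiede,owen}. The theorem of \citet{solan} also allows large changes to rarely used transitions. That generality is not needed here, and their count of forests is the source of the factor $B$ in \eqref{eq:Nold}. \citet{thiede} obtain refined bounds by differentiating the invariant distribution and expressing the derivatives through hitting times.

The simplest existing route to Lemma~\ref{lem:cut} that we know uses the Markov chain tree theorem \citep{fw,anantharam}. That theorem writes each stationary weight as a normalized sum, over rooted spanning trees, of products of $|S|-1$ transition probabilities. It is the usual tool for multiplicative stability in learning in games \citep{chenpeng,anagnostides} and in chemical kinetics \citep{owen}, and combined with \eqref{eq:C} it would give the same constants as ours. On that route the work lies in establishing the tree formula, by a determinant expansion, an edge-exchange argument, or an auxiliary chain on trees. The proof below removes this step and works directly from the equation $\pi\bC=\pi$.

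The ingredients are standard. Equation \eqref{eq:C} is the usual birth--death form of a fixation probability \citep{traulsen}, balance across a cut is a textbook identity \citep[Chapter 1]{kelly}, and sweeping through the level sets of a function is familiar from conductance arguments \citep{sinclair}. We have not seen Lemma~\ref{lem:cut} proved in this way, although so short an argument may have been noticed before.

\section{Proofs of results from Section~\ref{sec:guarantees}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $n=|S|$. We need one preliminary result, which holds for arbitrary irreducible chains.

\begin{lemma}\label{lem:cut}
Let $\bC,\hat\bC$ be irreducible transition matrices on $n$ states, with invariant distributions $\pi,\hat\pi$. Let $\theta\ge0$, and suppose that $e^{-\theta}\bC_{u,v}\le\hat\bC_{u,v}\le e^{\theta}\bC_{u,v}$ whenever $u\ne v$. Then $|\log(\hat\pi(u)/\pi(u))|\le2(n-1)\theta$ for every state $u$.
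\end{lemma}

\begin{proof}
Put $r_u=\hat\pi(u)/\pi(u)$, and number the states so that $r_1\le\dots\le r_n$. Fix $1\le i<n$. The stationary flows into and out of $\{1,\dots,i\}$ are equal:
\[
  F:=\sum_{v\le i<u}\pi(u)\bC_{u,v}=\sum_{u\le i<v}\pi(u)\bC_{u,v}.
\]
Indeed, adding $\sum_{u,v\le i}\pi(u)\bC_{u,v}$ to either sum gives $\pi(1)+\dots+\pi(i)$, by invariance for the first sum and because rows sum to one for the second. Irreducibility gives $F>0$. The same balance holds for $\hat\pi$ and $\hat\bC$. Since $r_u\ge r_{i+1}$ for $u>i$ and $r_u\le r_i$ for $u\le i$,
\[
  e^{-\theta}r_{i+1}F\;\le\;\sum_{v\le i<u}\hat\pi(u)\hat\bC_{u,v}
  \;=\;\sum_{u\le i<v}\hat\pi(u)\hat\bC_{u,v}\;\le\;e^{\theta}r_iF.
\]
Thus $r_{i+1}\le e^{2\theta}r_i$ for each $i$, and so $r_n\le e^{2(n-1)\theta}r_1$. Both distributions have total mass one, so $r_1\le1\le r_n$. Every $r_u$ therefore lies between $e^{-2(n-1)\theta}$ and $e^{2(n-1)\theta}$.
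\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=1$, then $\hat\bC=\bC$ by \eqref{eq:C}. Assume $m\ge2$, and set
\[
  \rho=\frac{\varepsilon}{4\alpha(m-1)(n-1)}\,.
\]
Hoeffding's inequality \citep{hoeffding} says that the average of $N$ i.i.d.\ variables in $[-\Mmax,\Mmax]$ differs from its mean by more than $\rho$ with probability at most $2\exp(-N\rho^2/(2\Mmax^2))$. For $N=N_s$ satisfying \eqref{eq:N}, this is less than $\delta/(nK)$. By a union bound, with probability at least $1-\delta$ all $nK$ entries of $\hat\bM$ are within $\rho$ of those of $\bM$.

On this event, replacing $\bM$ by $\hat\bM$ moves each payoff difference $x$ by at most $2\rho$. Each term $e^{-j\alpha x}$ in \eqref{eq:C} is then multiplied by a factor in $[e^{-\theta},e^{\theta}]$, where $\theta=2\alpha(m-1)\rho$. The terms are positive, so the same is true of their sum, and hence of $\bC_{s,\sigma}$. The remaining off-diagonal entries vanish in both matrices. Lemma~\ref{lem:cut} now gives
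\[
  |\log\hat\pi(s)-\log\pi(s)|\le2(n-1)\theta=\varepsilon\qquad\forall s\in S.
\]
Finally, $|a-b|\le|\log a-\log b|$ for $a,b\in(0,1]$, because the logarithm has derivative at least one there.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
We have $L\ge2\alpha$, $B\ge n-1$, and $1/g=\eta^{-1}\sum_{j=0}^{m-1}e^{2j\alpha\Mmax}\ge m$. Hence
\[
  648\,L^2B^2/g^2\;\ge\;32\,\alpha^2(m-1)^2(n-1)^2 .
\]
So \eqref{eq:Nold} implies \eqref{eq:N}, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
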